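# Beyond Overlap: Provable Weak-to-Strong Bootstrapping through Harmful Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for weak-to-strong generalization in convolutional networks require each hard feature to appear often beside a feature that the teacher knows. We show that this requirement disappears when the training step is repeated. We study a chain of two-layer ReLU CNNs that starts from a linear CNN. Each network is trained by gradient descent to interpolate the hard labels of its predecessor on fresh data. For an arbitrary co-occurrence graph of signals, we derive an asymptotically exact law for one generation. We then prove that a suitable chain learns every hard signal joined to an easy signal by a path, even if the first teacher errs systematically and is barely better than chance. No method can learn the remaining signals. The chain works by passing through students that overfit harmfully, and small datasets can be indispensable: in one example, enlarging them raises the final error from nearly zero to at least 42%. In the model of Oh, Song and Yun, bootstrapping reduces the dependence of the sample size on the overlap probability $p_{\rm b}$ from $p_{\rm b}^{-2}$ to $\log(1/p_{\rm b})$. We find the sharp constant for teachers that ignore the hard signals.

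## 1 Introduction

A weak supervisor is most needed on problems far beyond its competence. Burns et al. (2024) found that a strong model can outperform the weak model that labels its data. To bridge larger gaps they tested *bootstrapping*, in which each student becomes the teacher of the next, and found that it helped on chess puzzles. How far such a chain can carry the original supervision is a basic question for this approach to alignment.

Shin et al. (2025) attribute the gain of a single student to *overlap*, meaning examples that contain both an easy and a hard pattern. Oh, Song and Yun (2025) prove that gradient descent realizes this mechanism when a linear CNN teaches a ReLU CNN. Their theorems require overlapping examples to outnumber hard-only examples by a large factor, so the teacher is already nearly perfect. With too few samples, their student overfits harmfully. Awano and Suzuki (2026) also analyze nonlinear feature learning, for a single student whose teacher is already aligned with the target feature. Expansion arguments (Wei et al., 2021; Lang et al., 2024) allow more general data, but assume a consistent or robust student and do not analyze its training.

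Repeated pseudo-labeling is best understood for linear predictors. Oymak and Gulcu (2020) derive an exact recursion for self-training on fresh batches from a Gaussian mixture, and relate self-training to power iteration. Frei et al. (2022) show that it improves a sufficiently accurate initial classifier in mixture models. Mobahi et al. (2020) and Wu et al. (2026) study repeated distillation in regression. Zeinalpour and Najafi (2026) show that limiting the number of pseudo-labels filters out teacher noise in two-stage ridgeless regression. The idea that labels can spread through connected components of a co-occurrence graph goes back to co-training (Blum and Mitchell, 1998), where the algorithm is given the two views separately. None of these results answers the following question.

> *Which features can ordinary weak-to-strong training reach when it is repeated, and at what cost?*

### 1.1 Summary of Contributions

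We keep the architectures, hard labels, logistic loss and gradient descent of Oh et al., and allow any co-occurrence pattern of signals. Our students are wider and have a larger initialization (Condition 3.1).

- We determine the test error of an interpolating student, up to a vanishing term, for an arbitrary teacher (Theorem 3.2).
- We prove that bootstrapping learns every signal connected to one on which the teacher has an advantage, provided the teacher is no worse than chance on any signal. For advantage $\gamma$ and distance $D$, it takes $O(D+\log(2/\gamma))$ generations (Theorem 3.3). Both the set of learned signals and the dependence of the sample cost on $D$ and $\gamma$ are optimal (Proposition 3.4).
- We give a distribution and an optimal linear teacher for which every successful chain must use a small dataset (Theorem 3.5).
- In the original model, we show that the optimal total sample size grows as $\log(1/p_{\rm b})$, while a single student needs order $p_{\rm b}^{-2}$ (Theorem 3.6).

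## 2 Problem Setting

### 2.1 Data Distribution

**Definition 1.** A *design* has $J$ signals. Signal $j$ is easy or hard, and has a class $y_j\in\{\pm1\}$ and a strength $\lambda_j>0$. A symmetric matrix $P$ gives a probability distribution on $[J]^2$, with $P_{jl}=0$ when $y_j\ne y_l$ and with $P_j:=\sum_lP_{jl}>0$.

Fix a scale $\varrho>0$ and orthogonal vectors $u_1,\dots,u_J\in\mathbb R^{d+J}$. Their squared norms are $\lambda_j\varrho^2$ for hard signals and $\lambda_j\varrho^2/2$ for easy signals. Let $\Pi$ be the projection onto their orthogonal complement. For $\omega\in\{\pm1\}$, put $u_{j,\omega}=\omega u_j$ if $j$ is hard and $u_{j,\omega}=u_j$ if $j$ is easy.

To draw an example, independently sample $(j,l)\sim P$, uniform signs $\omega,\omega'$, and noise $\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. The label is $y=y_j$. The input $X$ consists of the patches $u_{j,\omega},u_{l,\omega'},\xi$ in uniformly random order. We call $(j,\omega;l,\omega')$ the *type* of the example.

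The *co-occurrence graph* joins $j$ and $l$ when $P_{jl}>0$. Loops are allowed.

The model of Oh et al. has one easy signal $\mu$ and one hard signal $\nu$ in each class, with

$$P_{\mu\mu}=p_{\rm e}/2,\qquad P_{\nu\nu}=p_{\rm h}/2,\qquad P_{\mu\nu}=P_{\nu\mu}=p_{\rm b}/4. \tag{1}$$

A classifier $f$ predicts $\hat y=\operatorname{sign}f(X)$, with ties broken by a fair coin. Its *profile* $v(f)$ is given by

$$v_{j,\omega}=P_j\,\mathbb E[\,y\hat y\mid\text{the type begins with }(j,\omega)\,].$$

We write $v_{j,\omega}=a_j+\omega b_j$, and call $a_j$ the *advantage* and $b_j$ the *bias* on signal $j$. For a union $\mathcal R$ of connected components, the probability of drawing an example from $\mathcal R$ and misclassifying it is

$$\operatorname{err}_{\mathcal R}(f)=\tfrac12\sum_{j\in\mathcal R}(P_j-a_j). \tag{2}$$

We omit the subscript when $\mathcal R=[J]$. A teacher is *admissible* if $a_j\ge0$ for all $j$. Its errors may otherwise depend on the input in any way.

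### 2.2 Neural Network Architecture

The weak model is the linear CNN $f(X)=\sum_{p=1}^3\langle w,x^{(p)}\rangle$. The strong model is the ReLU CNN

$$f(X)=\sum_{p=1}^3\phi(x^{(p)}),\qquad \phi(x)=\frac1m\sum_{s\in\{\pm1\}}\sum_{r=1}^m s\,\sigma(\langle w_{s,r},x\rangle),$$

where $\sigma(z)=\max\{z,0\}$ and we take $\sigma'(0)=1$.

**Proposition 2.1.** *A linear CNN has error exactly $1/2$ on every pair of hard signals. If its error is at most $1/4$ on every pair containing an easy signal, then it is admissible, and*

$$a_j\ge\tfrac12\sum_{l:\ j\text{ or }l\text{ is easy}}P_{jl}.$$

*Proof.* The first claim is the symmetry argument of Oh et al. (Proposition 2.1). On a hard pair, negating $(\omega,\omega',\xi)$ preserves the distribution and negates the output. The second claim follows from $a_j=\sum_lP_{jl}\,\mathbb E[y\hat y\mid j,l]$. ∎

When easy signals are rare, every linear teacher is therefore close to chance overall.

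### 2.3 Training Scenario

Set $n_0=\sigma_p^4d/(4\varrho^4)$. A *schedule* is a finite sequence $\beta_1,\dots,\beta_K>0$. Starting from a teacher $f_0$, generation $k$ proceeds as follows.

1. Draw $n=\lceil\beta_k^2n_0\rceil$ fresh inputs $X_i$, and label them with the predictions $\hat y_i$ of $f_{k-1}$.
2. Initialize a new strong model with independent filters $w_{s,r}\sim\mathcal N(0,\sigma_0^2I)$.
3. Run gradient descent with step size $\eta$ on $\frac1n\sum_i\log(1+e^{-\hat y_if(X_i)})$, and call the result $f_k$.

The students use no true labels, confidence scores, augmentation or regularization.

## 3 Provable Weak-to-Strong Bootstrapping

We let $d\to\infty$ with $J$ and the $\lambda_j$ fixed. Write $\tau=\sigma_0\sigma_p\sqrt d$ and $h_0=\eta\sigma_p^2d/(mn_0)$. The following condition is assumed throughout.

**Condition 3.1.** For some constant $\alpha>0$:

- **(C1)** $n_0\ge d^\alpha$ and $m\le d^{1/\alpha}$.
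- **(C2)** $d^{\alpha}n_0/\sqrt d\le\tau\le d^{-\alpha}\min\{1,\ (n_0^3/d)^{1/4},\ (mn_0/d)^{1/2}\}$.
- **(C3)** $h_0\le d^{-\alpha}$, and each student stops at any iteration $T$ with $1\le h_0T\le d^{1/\alpha}$.

For example, (C1) and (C2) hold with $\alpha=1/12$, $n_0=d^{1/3}$, $\tau=d^{-1/12}$ and $m=d$. The sample sizes lie in the data-scarce regime, where memorized noise dominates the training outputs. Under (C2), few activations change on noise patches. On signal patches the initialization is negligible and activations do change.

Let $\Phi$ be the standard normal distribution function, $\Psi=2\Phi-1$, and $\psi_0=\Psi'(0)=\sqrt{2/\pi}$.

### 3.1 One Generation

**Theorem 3.2 (Exact Law of One Generation).** *Fix $\beta>0$. There are constants $c=c(\alpha)>0$ and $C=C(\alpha,\beta,J,\lambda)$ with the following property. Take any $P$ and any teacher with profile $v$, and train a student on $\lceil\beta^2n_0\rceil$ examples. With probability at least $1-Cd^{-c}$, the following hold for all $T$ allowed by (C3).*

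1. *The student fits every pseudo-label, and its training loss is at most $C/(h_0T)$.*
2. *There is $\theta\in[1,2]^J$ such that its test error on each type $(j,\omega;l,\omega')$ is within $Cd^{-c}$ of*
$$\Phi\big(-\beta\,[\theta_j\lambda_jv_{j,\omega}+\theta_l\lambda_lv_{l,\omega'}]\big).$$
3. *If $|v_{j,+}|,|v_{j,-}|\ge Cd^{-c}$, then $\theta_j=1$ when these two entries have the same sign, and $\theta_j=2$ otherwise.*

Appendix B gives the proof. In particular, the student's profile is within $2Cd^{-c}$ of

$$\mathcal T_{\beta,\theta}(v)_{j,\omega}:=\frac12\sum_{l,\omega'}P_{jl}\,\Psi\big(\beta[\theta_j\lambda_jv_{j,\omega}+\theta_l\lambda_lv_{l,\omega'}]\big). \tag{3}$$

Consider model (1) with a linear teacher that ignores the hard signals and is correct whenever an easy signal is present. The student's error on hard-only data is then

$$\Phi\Big(-\sqrt{np_{\rm b}^2\|\nu\|^4/(\sigma_p^4d)}\Big)+o(1).$$

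The ratio under the root is the one that separates benign from harmful overfitting in Oh et al. (Theorem 3.4).

### 3.2 Small Datasets Followed by Large Datasets

Fix $\Lambda\ge\max_j\lambda_jP_j$ and $\kappa\in(0,1]$. Call an edge or loop $jl$ *strong* if $\min\{\lambda_j,\lambda_l\}P_{jl}\ge\kappa\Lambda$. In any given design, all edges are strong once $\kappa$ is small enough.

**Theorem 3.3 (Bootstrapping).** *Let $f_0$ be admissible and let $\mathcal R$ be a union of components. Suppose that every signal in $\mathcal R$ lies on a strong edge or loop, and is within $D$ strong edges of a signal on which $f_0$ has advantage at least $\gamma>0$. For $B\ge2$, use the following schedule.*

- *First run $K_1=D+2\lceil10\kappa^{-2}(D\log(4/\kappa)+\log(2/\gamma))\rceil$ generations with $\beta=\kappa/(12\Lambda)$.*
- *Then run $K_2=1+\lceil2K_1\log(32/\kappa^2)+2\log(1/\gamma)\rceil$ generations with $\beta=B/(\kappa\Lambda)$.*

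*Let $K=K_1+K_2$. With probability at least $1-CKd^{-c}$,*

$$\operatorname{err}_{\mathcal R}(f_K)\le\Phi(-B)+C^Kd^{-c}.$$

*Here $c=c(\alpha)>0$, and $C$ depends only on $\alpha,J,\lambda,\Lambda,\kappa,B$.*

Appendix C gives the proof. For a fixed design and any teacher as in Proposition 2.1, the chain thus reaches arbitrarily small error on every component that contains an easy signal. A hard signal need never appear beside an easy one.

For fixed $\kappa,\Lambda,B$, the chain uses $O(n_0(D+\log(2/\gamma)))$ samples in total. The remainder $C^Kd^{-c}$ vanishes even for $\gamma=d^{-c'}$, if $c'>0$ is small enough.

By Theorem 3.2, each student in the first phase has zero training error and test error at least $\Phi(-1/3)-o(1)>0.36$. All of these students overfit harmfully.

**Proposition 3.4 (Limits).** *Let $f_0$ be admissible.*

1. *Suppose its advantage is zero throughout some component. Reversing the classes of that component changes neither the input distribution nor any advantage. No procedure using only $f_0$ and unlabeled inputs has expected conditional error below $1/2$ on that component in both designs.*
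2. *For any fixed schedule, with probability tending to one, $f_K$ has advantage $o(1)$ on each signal at distance greater than $K$ from $\{j:a_j(f_0)>0\}$. Moreover,*
$$1-2\operatorname{err}(f_K)\le(1-2\operatorname{err}(f_0))\exp\Big(\frac{16\Lambda^2}{\pi}\sum_k\beta_k^2-\frac K2\Big)+o(1).$$

Reaching distance $D$ therefore takes at least $D$ generations. Doing so with final error at most $1/4$, from total advantage $\gamma\le1/4$, takes $\Omega(n_0\Lambda^{-2}(D+\log(1/\gamma)))$ samples.

### 3.3 Large Datasets Only

One might expect better students in the first phase to make a better chain. They can instead cause it to fail.

Give each class $y$ an easy signal $\mu_y$ and two hard signals $\nu_y,\nu'_y$, all of norm $\varrho$. For $0<p\le1/10$, set within each class

$$P_{\nu\nu'}=(1-p)/4,\qquad P_{\mu\nu}=P_{\mu\nu'}=p/8,$$

extended symmetrically and with no loops. Let $f_0$ be the linear CNN with $w=\sum_yy(2\mu_y+\nu_y)$. It is correct whenever an easy signal is present. Its error $(1-p)/2$ is therefore the smallest possible for a linear CNN.

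**Theorem 3.5 (Large Datasets Freeze Errors).** *For this design and teacher, each of the following holds with probability tending to one.*

1. *For every $\varepsilon>0$, some schedule gives $\operatorname{err}(f_K)\le\varepsilon$.*
2. *Every fixed schedule with $\beta_k\ge12$ for all $k$ gives $\operatorname{err}(f_K)\ge0.42$.*

Appendix D gives the proof. The number 12 depends neither on $p$ nor on the length of the chain. A successful chain must contain a student with $np^2\varrho^4/(\sigma_p^4d)\le36p^2+o(1)$. For small $p$, this is far on the harmful side of the single-student transition.

### 3.4 The Cost of Rare Overlap

We return to model (1), with $\varrho=\|\nu\|$. Fix $p_{\rm h}\in(0,1)$ and the ratio $\|\mu\|/\|\nu\|$, subject to $2(1-p_{\rm h})\|\mu\|^2>p_{\rm h}\|\nu\|^2$. Put $p_{\rm e}=1-p_{\rm h}-p_{\rm b}$ and

$$n_{\rm c}=\frac{\pi\sigma_p^4d}{8p_{\rm h}^2\|\nu\|^4}.$$

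Fix a target $\varepsilon\in(0,p_{\rm h}/2)$, which is below the error of every linear CNN. A schedule *succeeds* if $\mathbb P[\operatorname{err}(f_K)\le\varepsilon]\to1$ as $d\to\infty$. Its *cost* is $n_0\sum_k\beta_k^2$. Let $N^*$ be the infimum of the costs of successful schedules.

**Theorem 3.6 (Optimal Sample Budget).** *Let the teacher be linear, with error at most $1/4$ on each pair containing an easy signal. As $p_{\rm b}\to0$, the following hold.*

1. *Any successful schedule with one generation has cost $\Omega(n_{\rm c}/p_{\rm b}^2)$.*
2. *$N^*=\Theta(n_{\rm c}\log(1/p_{\rm b}))$.*
3. *If the teacher's weight vector is orthogonal to the hard signals, then*
$$N^*=(2e+o(1))\,n_{\rm c}\log(1/p_{\rm b}).$$
*The constant $2e$ is approached by using datasets of size $e\,n_{\rm c}$, followed by one dataset of size $O(n_{\rm c})$.*

Appendix E gives the proof.

## 4 Key Theoretical Insights

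**Memorized noise makes hard labels informative.** A student's response to a fresh noise patch is nearly Gaussian. Let $z$ be its signed response to the signals, in units of that Gaussian's standard deviation. Then $\mathbb E[y\hat y]\approx\Psi(z)$. On a small dataset $z$ is small and $\Psi(z)\approx\psi_0z$. The hard labels then convey the size of the signal response as well as its sign.

**Advantage is shared between signals, while bias is not.** Put $c_j=\psi_0\beta\theta_j\lambda_j$. Linearizing (3) gives

$$a_j'\approx P_jc_ja_j+\sum_lP_{jl}c_la_l,\qquad b_j'\approx P_jc_jb_j.$$

The two signals of an example have the same class and independent signs. The advantage therefore receives a term from its neighbors, and the bias does not. The ratio $|b_j|/a_j$ decays geometrically, even while accuracy falls toward chance. Once all these ratios are below one, large datasets amplify a profile whose entries all have the correct sign.

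**Saturation stops this exchange.** On a large dataset $\Psi$ acts like a sign function. A strongly biased signal then decides the label alone, and the advantage of its partner has almost no effect. This is what happens in Theorem 3.5.

**Practical Insights.** In model (1), an unbiased generation with $n$ samples multiplies a small advantage by about $\sqrt{n/n_{\rm c}}$. Gains multiply across generations while costs add, and $n^{-1}\log\sqrt{n/n_{\rm c}}$ is largest at $n=e\,n_{\rm c}$. This suggests dividing a fixed unlabeled budget among many students. It also shows that the accuracy of an intermediate student can be a poor guide to its value as a teacher.

## 5 Conclusion

For a chain of interpolating ReLU CNNs taught by a linear CNN, connectivity determines which hard signals can be learned. Direct overlap with an easy signal is unnecessary, and rare overlap costs only a logarithmic factor. Harmful overfitting allows the chain to discard the teacher's systematic errors while keeping its information.

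**Limitation and Future Work.** Our signals are orthogonal and each belongs to one class. Condition (C2) excludes the smaller initialization and logarithmic width treated by Oh et al., and we make no claim for that regime. The error bounds control chains of length up to a small multiple of $\log d$. The sample-size lower bounds, and Theorem 3.5, concern this training procedure with datasets that are fixed multiples of $n_0$. We report no experiments. Whether small early datasets help when bootstrapping pretrained models is open.

## References

- Awano, R. and Suzuki, T. (2026). The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908.
- Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT*.
- Burns, C. et al. (2024). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.
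- Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*.
- Frei, S., Zou, D., Chen, Z. and Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
- Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- Kou, Y., Chen, Z., Chen, Y. and Gu, Q. (2023). Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
- Lang, H., Sontag, D. and Vijayaraghavan, A. (2024). Theoretical analysis of weak-to-strong generalization. *NeurIPS*.
- Meng, X., Zou, D. and Cao, Y. (2024). Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. *ICML*.
- Mobahi, H., Farajtabar, M. and Bartlett, P. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.
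- Oh, J., Song, J. and Yun, C. (2025). From linear to nonlinear: Provable weak-to-strong generalization through feature learning. *NeurIPS*.
- Oymak, S. and Gulcu, T. C. (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
- Shin, C., Cooper, J. and Sala, F. (2025). Weak-to-strong generalization through the data-centric lens. *ICLR*.
- Wei, C., Shen, K., Chen, Y. and Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- Wu, M., Yang, A. Y. and Sun, Q. (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.
- Zeinalpour, M. and Najafi, A. (2026). An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.

## A Proof Preliminaries

**Notation.** In Appendices A and B, $\mathfrak o$ denotes any quantity bounded in absolute value by $Cd^{-c}$. The constants are as in Theorem 3.2 and may change between lines. All bounds are uniform in the teacher, $P$, the iteration and all indices. Write $L=\log d$. Both $L\mathfrak o$ and $\sqrt{|\mathfrak o|}$ are again $\mathfrak o$. By enlarging $C$, we may assume that $d$ is large.

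### A.1 Normalization

Divide all inputs by $\sigma_p\sqrt d$ and multiply all filters by the same number. This preserves the network outputs. We keep the same symbols for the rescaled $u_j,\xi,\varrho$ and $w_{s,r}$. Now $\xi\sim\mathcal N(0,\Pi/d)$, $w^0_{s,r}\sim\mathcal N(0,\tau^2I)$ and $\varrho^2=1/(2\sqrt{n_0d})$. The update is

$$w^{t+1}_{s,r}=w^t_{s,r}+sh\sum_i\hat y_ig_i^t\sum_p\mathbf 1[\langle w^t_{s,r},x_i^{(p)}\rangle\ge0]\,x_i^{(p)}, \tag{4}$$

where $h=h_0n_0/n$, $g_i^t=g(\hat y_if^t(X_i))$ and $g(z)=1/(1+e^z)$. Superscripts $t$ and $T$ denote iterations.

Put $\zeta=\sqrt{n/d}$ and $\chi=nL^2/\sqrt d$. Then $n\varrho^2=\frac12(\beta+\mathfrak o)\zeta$. Condition 3.1 gives

$$\frac1n,\quad\frac1m,\quad h,\quad\tau,\quad\frac\chi\tau,\quad\frac\zeta\tau,\quad\frac{\tau\varrho}\zeta,\quad\frac{\tau}{\zeta\sqrt m}\quad=\ \mathfrak o. \tag{5}$$

### A.2 Properties of Data Sampling and Initialization

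Let $z_{s,r,i}=\langle w^0_{s,r},\xi_i\rangle$, and let $N_u(X)$ count the patches of $X$ equal to $u$. Gaussian tail bounds, the Bernstein and Hoeffding inequalities, and a union bound show that the following hold with probability $1-\mathfrak o$.

- **(E1)** $|\langle\xi_i,\xi_{i'}\rangle-\mathbf 1[i=i']|\le C\sqrt{L/d}$. Since $n\sqrt{L/d}=\mathfrak o$, this implies $\|\sum_ix_i\xi_i\|^2=(1+\mathfrak o)\sum_ix_i^2$ for every $x\in\mathbb R^n$.
- **(E2)** $|z_{s,r,i}|\le C\tau\sqrt L$, $\ 0<|\langle w^0_{s,r},u_j\rangle|\le C\tau\varrho\sqrt L$, and $\|\Pi w^0_{s,r}\|^2\ge\tau^2d/2$.
- **(E3)** For each $s,i,j$, the fraction of $r$ with $z_{s,r,i}>0$ is $\frac12+\mathfrak o$, and so is the fraction with $\langle w^0_{s,r},u_j\rangle>0$. The fraction with $|z_{s,r,i}|\le\chi$ is $\mathfrak o$.
- **(E4)** $\frac1n\|u_j\|^2\sum_i\hat y_iN_{u_{j,\omega}}(X_i)=\varrho^2(y_j\lambda_jv_{j,\omega}+\mathfrak o)$.

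For the mean in (E4), exchangeability of the two signal draws shows that $\mathbb E[\hat yN_{u_{j,\omega}}]$ equals $y_jv_{j,\omega}$ for hard $j$ and $2y_jv_{j,\omega}$ for easy $j$. The norms in Definition 1 absorb this factor of two. None of these events requires $\hat y_i$ to be independent of $\xi_i$.

### A.3 Signal-Noise Decomposition

We use the decomposition of Cao et al. (2022) and Kou et al. (2023). By (4),

$$\Pi w^t_{s,r}=\Pi w^0_{s,r}+\sum_i\rho^t_{s,r,i}\xi_i,\qquad \rho^t_{s,r,i}=s\hat y_ih\sum_{t'<t}g_i^{t'}\mathbf 1[\langle w^{t'}_{s,r},\xi_i\rangle\ge0].$$

In particular $|\rho^t_{s,r,i}|\le R_i^t:=h\sum_{t'<t}g_i^{t'}$.

Following the comparison method of Meng et al. (2024), define a scalar sequence by $R^0=0$ and $R^{t+1}=F(R^t)$, where $F(R)=R+hg(R/2)$. Since $h\le1$, the function $F$ is increasing.

Let $H(R)=R+2e^{R/2}-2$, so that $H'(R)=1/g(R/2)$. Each step increases $H(R^t)$ by an amount between $h$ and $he^{h/2}\le2h$. For $R\ge0$ we have $2(e^{R/2}-1)\le H(R)\le4(e^{R/2}-1)$. Hence

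$$1+ht/4\le e^{R^t/2}\le1+ht. \tag{6}$$

Thus $1/C\le R^T\le CL$ for every $T$ allowed by (C3).

## B Proof of Theorem 3.2

We work on the events (E1)–(E4).

### B.1 Preserved Properties during Training

**Lemma B.1.** *For all $t\le d^{1/\alpha}/h_0$ and all $i$,*

$$R_i^t=R^t+\mathfrak o,\qquad\hat y_if^t(X_i)=R^t/2+\mathfrak o,\qquad g_i^t=(1+\mathfrak o)\,g(R^t/2).$$

*If $s=-\hat y_i$, then $\rho^t_{s,r,i}=\mathfrak o$. If $s=\hat y_i$ and $|z_{s,r,i}|>\chi$, then $\rho^t_{s,r,i}=R_i^t\,\mathbf 1[z_{s,r,i}>0]$.*

*Proof.* Suppose that $R_i^{t'}\le R^{t'}+1$ for all $i$ and all $t'\le t$. By (6) and (E1), at all these times

$$|\langle w^{t'}_{s,r},\xi_i\rangle-z_{s,r,i}-\rho^{t'}_{s,r,i}|\le CnL\sqrt{L/d}\le\chi. \tag{7}$$

Take $s=\hat y_i$, so the coefficient is nonnegative. If $z_{s,r,i}>\chi$, then (7) shows that the filter is always active on $\xi_i$. If $z_{s,r,i}<-\chi$, induction shows that it is never active.

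Take $s=-\hat y_i$. The coefficient is nonincreasing and moves by at most $h$ per step. It moves only when it is at least $-z_{s,r,i}-\chi$. Its absolute value is therefore at most $|z_{s,r,i}|+\chi+h=\mathfrak o$.

These facts, with (E2) and (E3), give $\hat y_i\phi^t(\xi_i)=R_i^t/2+\mathfrak o$. On signal patches,

$$|\langle w^t_{s,r},u_j\rangle|\le C\tau\varrho\sqrt L+2\|u_j\|^2\sum_iR_i^t\le\mathfrak o+C\zeta L=\mathfrak o.$$

Hence $|\hat y_if^t(X_i)-R_i^t/2|\le\epsilon_0$, for some $\epsilon_0=\mathfrak o$ that does not depend on $t$.

We now show by induction that $|R_i^t-R^t|\le2\epsilon_0$. Since $2\epsilon_0\le1$, this also maintains the supposition above. Because $g$ is decreasing and $F$ is increasing,

$$R_i^{t+1}\le R_i^t+hg(R_i^t/2-\epsilon_0)=F(R_i^t-2\epsilon_0)+2\epsilon_0\le R^{t+1}+2\epsilon_0.$$

The lower bound is symmetric. The claim about $g_i^t$ follows because $\log g$ is 1-Lipschitz. ∎

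By Lemma B.1 and (6), all margins at time $T$ are positive. The loss is at most $e^{-R^T/2+\mathfrak o}\le C/(h_0T)$. This proves part 1.

### B.2 Response to Signals

Let $S^t=n\varrho^2R^t$, $\delta^t=S^{t+1}-S^t$ and $S=S^T$. Note that $S\ge\zeta/C$.

**Lemma B.2.** *There is $\theta\in[1,2]^J$, satisfying part 3 of Theorem 3.2, such that*

$$\phi^T(u_{j,\omega})=\tfrac S2\,(y_j\theta_j\lambda_jv_{j,\omega}+\mathfrak o).$$

*Proof.* Fix $j$. Write $V_\omega=y_j\lambda_jv_{j,\omega}$, and for a given filter write $z^t=\langle w^t_{s,r},u_j\rangle$. By (4),

$$z^{t+1}=z^t+s\Delta_+^t\mathbf 1[z^t\ge0]-s\Delta_-^t\mathbf 1[z^t\le0],\qquad\Delta_\omega^t=h\|u_j\|^2\sum_i\hat y_ig_i^tN_{\omega u_j}(X_i).$$

For easy $j$ we have $\Delta_-^t=0$. In all other cases, Lemma B.1 and (E4) give $|\Delta^t_\omega/\delta^t-V_\omega|\le\epsilon_1$ for some positive $\epsilon_1=\mathfrak o$. By (5) and (E2), we may choose $\epsilon_1\le1/4$ so that also $|z^0|\le\epsilon_1S$ and $\delta^t\le\epsilon_1S$.

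Suppose $z^T>0$, and let $t_0$ be the first time from which $z^t$ stays positive through $T$. Either $t_0=0$ or the previous value was nonpositive, so $z^{t_0}\le C\epsilon_1S$. Summing the later increments shows that every filter satisfies

$$\sigma(z^T)\le(\sigma(sV_+)+C\epsilon_1)S. \tag{8}$$

If $|V_+|<\sqrt{\epsilon_1}$, then (8) gives $\phi^T(u_j)=\mathfrak oS$. The formula at $u_j$ then holds for every $\theta_j\in[1,2]$.

Otherwise let $s_*=\operatorname{sign}V_+$. By (8), the filters with $s=-s_*$ contribute $\mathfrak oS$. A filter with $s=s_*$ and $z^0>0$ keeps increasing and ends at $(|V_+|+\mathfrak o)S$. Together with (E3) and (8), this proves the formula at $u_j$ for some $\theta_j\in[1,2]$.

For hard $j$, the same reasoning applies at $-u_j$. A common $\theta_j$ therefore exists whenever $\min_\omega|V_\omega|<\sqrt{\epsilon_1}$.

It remains to treat $\min_\omega|V_\omega|\ge\sqrt{\epsilon_1}$. Consider a filter with $s=s_*$ and $z^0<0$.

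- If $j$ is easy, then $z^t$ never moves. If $j$ is hard and $V_+V_->0$, then $z^t$ decreases. In both cases the filter stays inactive on $u_j$, so $\theta_j=1$.
- If $V_+V_-<0$, every increment is at least $\delta^t\sqrt{\epsilon_1}/2$. Thus $z^t>0$ once $S^t>2\sqrt{\epsilon_1}S$. Each later increment is $\delta^t(|V_+|+\mathfrak o)$, so $z^T=(|V_+|+\mathfrak o)S$. All $m$ filters of sign $s_*$ contribute, and $\theta_j=2$.

For hard $j$, the symmetric argument gives the same value at $-u_j$. ∎

### B.3 Response to Fresh Noise

On noise patches we linearize around the initialization, as in tangent-kernel analyses (Jacot et al., 2018).

**Lemma B.3.** *Outside a further event of probability $\mathfrak o$, the following holds for all allowed $T$. For fresh noise $\xi$,*

$$\phi^T(\xi)=\tfrac14R^T\zeta\,(Z+\mathcal E),\qquad Z\sim\mathcal N(0,1),\quad\mathbb E_\xi|\mathcal E|=\mathfrak o.$$

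*Proof.* Write $R=R^T$, and define $U_{s,r}$ and $E_{s,r}$ by

$$U_{s,r}=\sum_{i:\hat y_i=s}\mathbf 1[z_{s,r,i}>0]\,\xi_i,\qquad\Pi(w^T_{s,r}-w^0_{s,r})=RU_{s,r}+E_{s,r}.$$

By (E1), $\|U_{s,r}\|^2\le2n$.

*Removing $E_{s,r}$.* Fix $i$. By Lemma B.1 and (E3), the coefficient of $\xi_i$ in $E_{s,r}$ is $\mathfrak o$, except on an $\mathfrak o$ fraction of the filters, where it is $O(L)$. Then (E1) gives $\frac1m\sum_{s,r}\|E_{s,r}\|^2=\mathfrak on$. Since ReLU is 1-Lipschitz, removing the $E_{s,r}$ changes $\phi^T(\xi)$ by $\mathfrak o\zeta$ in $L^1$.

*Linearizing.* Let $A=\langle w^0_{s,r},\xi\rangle$ and $Q=R\langle U_{s,r},\xi\rangle$. Both are centered Gaussians. The standard deviation of $A$ is at least $\tau/\sqrt2$, and that of $Q$ is at most $2R\zeta$. Comparing each with $\sqrt{\tau R\zeta}$ gives

$$\mathbb P_\xi[|A|\le|Q|]\le C\sqrt{R\zeta/\tau}=\mathfrak o.$$

We also have $|\sigma(A+Q)-\sigma(A)-\mathbf 1[A>0]Q|\le|Q|\,\mathbf 1[|A|\le|Q|]$. By Cauchy–Schwarz, $\phi^T(\xi)$ is within $\mathfrak o\zeta$ in $L^1$ of $\phi^0(\xi)+RY$, where

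$$Y=\frac1m\sum_{s,r}s\,\mathbf 1[\langle w^0_{s,r},\xi\rangle>0]\,\langle U_{s,r},\xi\rangle.$$

*Averaging over filters.* Neither $\phi^0$ nor $Y$ depends on $T$. For this step we condition only on a training set satisfying (E1). The initialization $W$ is independent of that set.

Let $\psi_i$ be the cosine of the angle between $\xi_i$ and $\xi$, for $1\le i\le n$. The Gaussian orthant formula gives

$$\mathbb E_WY=\sum_i\hat y_i\Big(\frac14+\frac{\arcsin\psi_i}{2\pi}\Big)\langle\xi_i,\xi\rangle.$$

The arcsine terms total at most $\frac14\sum_i\|\xi_i\|\|\xi\|\psi_i^2$ in absolute value. The norm and direction of $\xi$ are independent and $\mathbb E\psi_i^2=1/d$, so this has mean at most $C\zeta^2$. Independence of the filters gives

$$\mathbb E_\xi\operatorname{Var}_WY\le4\zeta^2/m,\qquad\mathbb E_{\xi,W}\,\phi^0(\xi)^2\le\tau^2/m.$$

Put $\bar\xi=\sum_i\hat y_i\xi_i$. By (5) and Markov's inequality, with probability $1-\mathfrak o$ over $W$,

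$$\mathbb E_\xi|\phi^0(\xi)|+\mathbb E_\xi\big|Y-\tfrac14\langle\bar\xi,\xi\rangle\big|=\mathfrak o\zeta.$$

Finally, (E1) gives $\|\bar\xi\|^2=(1+\mathfrak o)n$, whatever the labels are. Taking $Z=\sqrt d\,\langle\bar\xi,\xi\rangle/\|\bar\xi\|$ and using $R\ge1/C$ proves the lemma. ∎

### B.4 Test Error

We have $S/2=\frac14R^T\zeta(\beta+\mathfrak o)$. By Lemmas B.2 and B.3, a test example of type $(j,\omega;l,\omega')$ satisfies

$$\frac{4\,yf^T(X)}{R^T\zeta}=\beta[\theta_j\lambda_jv_{j,\omega}+\theta_l\lambda_lv_{l,\omega'}]+yZ+y\mathcal E+\mathfrak o.$$

By Markov's inequality, $\mathcal E=\mathfrak o$ outside an event of probability $\mathfrak o$. Since $Z$ has a bounded density, parts 2 and 3 follow. ∎

## C Proofs of Theorem 3.3 and Proposition 3.4

### C.1 Reduction to a Finite Recursion

A *trajectory* of a schedule is a sequence

$$v^{(0)}=v(f_0),\qquad v^{(k)}=\mathcal T_{\beta_k,\theta^{(k)}}(v^{(k-1)}),$$

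with arbitrary $\theta^{(k)}\in[1,2]^J$. Every trajectory satisfies $|v^{(k)}_{j,\omega}|\le P_j$. We define its advantages, biases and errors as in Section 2.1.

**Lemma C.1.** *With probability at least $1-CKd^{-c}$, the trajectory defined by the multipliers that Theorem 3.2 supplies satisfies $\|v(f_k)-v^{(k)}\|_\infty\le C^kd^{-c}$ for all $k\le K$. Here $C$ depends only on $\alpha,J,\lambda$ and the set of values in the schedule.*

*Proof.* Apply Theorem 3.2 to each generation, conditionally on the earlier ones. The map $\mathcal T_{\beta,\theta}$ is Lipschitz in the maximum norm with constant $4\beta\max_j\lambda_j$. Each generation therefore multiplies the discrepancy by at most a constant and adds $O(d^{-c})$. ∎

It suffices to prove bounds that hold along every trajectory.

**Lemma C.2.** *Suppose that $|v_{j,\omega}|\le P_j$ and $a_j\ge0$ for all $j,\omega$. Let $v'=\mathcal T_{\beta,\theta}(v)$, $c_j=\psi_0\beta\theta_j\lambda_j$ and $M=4\beta\Lambda$. Then $a_j'=\sum_lP_{jl}A_{jl}$, where*

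$$e^{-M^2/2}(c_ja_j+c_la_l)\le A_{jl}\le\min\{1,\ c_ja_j+c_la_l\}.$$

*Moreover, $|b_j'|\le P_jc_j|b_j|$. In particular, admissibility is preserved.*

*Proof.* Write the argument of $\Psi$ in (3) as $x+Q$, where

$$x=(c_ja_j+c_la_l)/\psi_0\ge0,\qquad Q=(\omega c_jb_j+\omega'c_lb_l)/\psi_0.$$

Over uniform signs, $Q$ is symmetric. Since $\Psi$ is odd,

$$A_{jl}=\mathbb E\,\Psi(x+Q)=\tfrac12\,\mathbb E[\Psi(Q+x)-\Psi(Q-x)].$$

Both endpoints lie in $[-M,M]$, where $\psi_0e^{-M^2/2}\le\Psi'\le\psi_0$. This proves the bounds on $A_{jl}$.

For each $(l,\omega')$, the arguments of $\Psi$ in $v'_{j,+}$ and $v'_{j,-}$ differ by $2c_jb_j/\psi_0$. This holds also when $l=j$. Since $\Psi$ is $\psi_0$-Lipschitz, the bound on $b_j'$ follows. ∎

### C.2 First Phase: Removing the Bias

The recursion does not couple different components, so we consider only $j\in\mathcal R$. In this phase $M=\kappa/3$. Let $G=\psi_0\beta\Lambda=\psi_0\kappa/12$, and put

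$$\tilde a^{(k)}=a^{(k)}/G^k,\qquad\tilde b^{(k)}=b^{(k)}/G^k,\qquad q_j^{(k)}=\theta_j^{(k)}\lambda_jP_j/\Lambda\in[\kappa,2].$$

Write $l\sim j$ when $jl$ is strong. Lemma C.2 gives

$$\tilde a_j^{(k)}\ge e^{-\kappa^2/18}\Big(q_j^{(k)}\tilde a_j^{(k-1)}+\kappa\sum_{l\sim j}\tilde a_l^{(k-1)}\Big),\qquad|\tilde b_j^{(k)}|\le q_j^{(k)}|\tilde b_j^{(k-1)}|. \tag{9}$$

Follow a strong path from a signal with advantage at least $\gamma$ to $j$, and then stay at $j$. Each step costs a factor of at most $2/\kappa$. Hence

$$\tilde a_j^{(k)}\ge\gamma(\kappa/2)^k\qquad(D\le k\le K_1). \tag{10}$$

Since $|\tilde b_j^{(D)}|\le2^D$, we get $|b_j^{(D)}|/a_j^{(D)}\le(4/\kappa)^D/\gamma$.

Now apply (9) twice. Keep the term that stays at $j$, and one term that crosses a strong edge or loop and returns. With $\bar q=q_j^{(k+2)}q_j^{(k+1)}\le4$,

$$\tilde a_j^{(k+2)}\ge e^{-\kappa^2/9}(\bar q+\kappa^2)\,\tilde a_j^{(k)}\ge e^{\kappa^2/10}\,\bar q\,\tilde a_j^{(k)}.$$

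The last step uses $\log(1+\kappa^2/4)\ge7\kappa^2/32$ and $\frac7{32}-\frac19>\frac1{10}$. On the other hand, $|\tilde b_j^{(k+2)}|\le\bar q\,|\tilde b_j^{(k)}|$.

The ratio $|b_j|/a_j$ therefore shrinks by a factor $e^{-\kappa^2/10}$ every two generations, whatever the multipliers are. By the choice of $K_1$, it is at most $1/2$ at the end of the phase. Using (10) and $G\kappa/2\ge\kappa^2/32$, we conclude that

$$v_{j,\omega}^{(K_1)}\ge\tfrac12a_j^{(K_1)}\ge\tfrac\gamma2(\kappa^2/32)^{K_1}. \tag{11}$$

### C.3 Second Phase: Amplification

Let $x=\min_{j\in\mathcal R,\,\omega}v_{j,\omega}/P_j$, which is positive by (11). Since $\lambda_jP_j\ge\kappa\Lambda$, every argument in (3) that belongs to $\mathcal R$ is at least $2Bx$. The next value of $x$ is thus at least $\Psi(2Bx)$.

If $x\le1/2$, concavity gives $\Psi(2Bx)\ge2x\Psi(B)\ge1.9x$. If $x\ge1/2$, then $\Psi(2Bx)\ge\Psi(B)\ge1/2$.

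By (11) and $\log1.9>1/2$, we have $x\ge1/2$ after $K_2-1$ generations. One more generation gives $x\ge\Psi(B)$. By (2), the trajectory's error on $\mathcal R$ is at most $(1-\Psi(B))/2=\Phi(-B)$. Lemma C.1 completes the proof of Theorem 3.3. ∎

### C.4 Proof of Proposition 3.4

For part 1, the classes $y_j$ do not enter the distribution of $X$. Reversing them on the component only negates its advantages, which are zero. The procedure has the same output distribution in both designs, so its two expected conditional errors sum to one.

For part 2, Lemma C.2 shows that the support of $a^{(k)}$ grows by at most one edge per generation. Summing its upper bound over $j$ gives

$$\sum_ja_j'\le2\sum_jP_jc_ja_j\le4\psi_0\beta\Lambda\sum_ja_j.$$

Apply $z\le e^{(z^2-1)/2}$ with $z=4\psi_0\beta_k\Lambda$, and multiply over $k$. The claim follows from (2) and Lemma C.1. ∎

## D Proof of Theorem 3.5

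The teacher has advantage at least $p/8$ on every signal. Part 1 follows from Theorem 3.3 with $D=0$, $\kappa$ small and $B$ large.

For part 2, consider any profile of the form $v_{j,\omega}=\frac12\sum_{l,\omega'}P_{jl}\,q(j,\omega;l,\omega')$, where $|q|\le1$ and $q$ is symmetric in its two signals. Suppose that in both classes

$$\omega\,q(\nu,\omega;\nu',\omega')\ge0.9\qquad\text{for all }\omega,\omega'. \tag{12}$$

The average of this $q$ over $\omega$ is then at most $0.05$ in absolute value. Since $p\le0.1$,

$$\omega v_{\nu,\omega}\ge0.9\cdot\frac{1-p}4-\frac p8\ge0.19,\qquad|v_{\nu',\omega'}|\le\frac{0.05}4+\frac p8\le0.025,$$

and $\sum_ja_j\le p+0.05(1-p)\le0.145$.

Here $\lambda_\nu=\lambda_{\nu'}=1$. For $\beta\ge12$ and any multipliers in $[1,2]$,

$$\omega\beta\,[\theta_\nu v_{\nu,\omega}+\theta_{\nu'}v_{\nu',\omega'}]\ge12(0.19-0.05)=1.68.$$

As $\Psi(1.68)>0.9$, the next profile again has the stated form and satisfies (12).

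The teacher predicts $y\omega$ on these types, so it satisfies (12). Every trajectory therefore has error at least $(1-0.145)/2>0.42$ at every generation. Lemma C.1 completes the proof. ∎

## E Proof of Theorem 3.6

Here $\lambda_\nu=1$ and $\lambda_\mu=2\|\mu\|^2/\|\nu\|^2$. For small $p_{\rm b}$, our assumption gives

$$2\lambda_jP_{jj}\ge p_{\rm h}\quad\text{for all }j. \tag{13}$$

Put $G_k=\psi_0p_{\rm h}\beta_k$. The cost of a schedule is then $n_{\rm c}\sum_kG_k^2$. By Proposition 2.1, the teacher has $a_j\ge p_{\rm b}/8$ for all $j$, and $a_\nu\le p_{\rm b}/4$.

### E.1 Lower Bounds

Let $\bar\theta\in\{1,2\}$ bound the multipliers of the hard signals along a trajectory. Applying Lemma C.2 to the pairs $\nu\nu$ and $\nu\mu$ gives

$$a_\nu^{(k)}\le\bar\theta G_k\,a_\nu^{(k-1)}+p_{\rm b}/4. \tag{14}$$

Suppose the schedule succeeds. By (2) and Lemma C.1, with probability tending to one the realized trajectory has $a_\nu^{(K)}\ge c_0:=(p_{\rm h}/2-\varepsilon)/2$ in at least one class.

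If $K=1$, then (14) gives $c_0\le(2G_1+1)p_{\rm b}/4$. This proves part 1.

For general $K$, fix $q\in(0,1)$. The inequality $\log z\le z/e$ implies $x\le q\exp(x^2/(2eq^2))$ for all $x>0$. Unrolling (14),

$$c_0\le\frac{p_{\rm b}}4\sum_{k=0}^K\ \prod_{k<k'\le K}\bar\theta G_{k'}\le\frac{p_{\rm b}}{4(1-q)}\exp\Big(\frac{\bar\theta^2}{2eq^2}\sum_kG_k^2\Big).$$

This bound has no separate dependence on $K$. Take logarithms, let $p_{\rm b}\to0$, and then let $q\to1$. The cost is at least

$$(2e/\bar\theta^2-o(1))\,n_{\rm c}\log(1/p_{\rm b}).$$

With $\bar\theta=2$, this is the lower bound in part 2.

In part 3 the teacher has $b=0$. By Lemma C.2, every trajectory keeps $b^{(k)}=0$. It also keeps $a_\nu^{(k)}$ above a positive constant that depends only on the design and the schedule. By Lemma C.1, the actual entries $v_{\nu,\pm}(f_k)$ are then positive and bounded away from zero for large $d$. Part 3 of Theorem 3.2 allows us to take $\bar\theta=1$, which gives the constant $2e$.

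### E.2 Upper Bounds

For part 2, apply Theorem 3.3 with

$$\Lambda=\max_j\lambda_j,\qquad\kappa=p_{\rm h}/(2\Lambda),\qquad D=0,\qquad\gamma=p_{\rm b}/8,$$

and with $B\ge2$ such that $\Phi(-B)<\varepsilon$. All loops are strong by (13). The schedule has $O(\log(1/p_{\rm b}))$ generations, each of cost $O(n_{\rm c})$.

For part 3, let $x=\min_{j,\omega}v_{j,\omega}/P_{jj}$. Since the teacher has no bias, initially $x\ge p_{\rm b}/8$. Whenever $x>0$, (13) shows that every argument in (3) is at least $\beta p_{\rm h}x$. The next profile therefore has error at most $\Phi(-\beta p_{\rm h}x)$ and satisfies $x'\ge\Psi(\beta p_{\rm h}x)$.

Take $G_k=\sqrt e$, which corresponds to datasets of size $e\,n_{\rm c}$, and fix $q\in(e^{-1/2},1)$. The map $x\mapsto\Psi(\beta p_{\rm h}x)$ is increasing and has derivative $\sqrt e$ at zero. Hence there is $x_0\in(0,1)$, depending only on $q$, such that

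$$x'\ge q\sqrt e\,\min\{x,x_0\}.$$

After $\lceil\log(8/p_{\rm b})/\log(q\sqrt e)\rceil$ generations we have $x\ge x_0$. Finish with one generation whose $\beta$ satisfies $\Phi(-\beta p_{\rm h}x_0)\le\varepsilon/2$. By Lemma C.1 this schedule succeeds. Its cost is at most

$$\frac{e}{\log(q\sqrt e)}\,n_{\rm c}\log(1/p_{\rm b})+O_{q,\varepsilon}(n_{\rm c}).$$

Letting $p_{\rm b}\to0$ and then $q\to1$ gives the constant $2e$. ∎
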